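\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Thh}{\widehat\Theta}
\newcommand{\Ls}{\mathcal L}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\du}{\overline d}
\newcommand{\dl}{\underline d}
\newcommand{\bc}{\mathbf c}

\begin{document}
\title{Minimax Shrinkage with Nearly Optimal Regret for a High-dimensional Normal Mean Matrix with Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $p\times n$ normal mean matrix is estimated under the invariant quadratic loss when the covariance matrix is unknown and an independent, possibly singular, Wishart matrix with $m$ degrees of freedom is observed. Let $N=n+m$, and assume that $n$, $p$, $m$ and $N-p$ are at least three. An affine equivariant estimator is constructed which is exactly minimax. For every mean and covariance, its risk exceeds the expected loss of the best shrinkage of the finite generalized singular values, chosen in hindsight, by at most a constant times $N^2\log^3N/(|m-p|+\sqrt N)$. When $n$, $p$, $m$ and $N-p$ are all of order $N$, no data-driven shrinkage of these values improves this bound by more than a factor of order $\log^3N$. In the same regime, the minimax risk of arbitrary estimators over matrices of rank at most $r$ has order $N(p-m)^++rN^2/(|m-p|+\sqrt{rN})$. The proposed estimator attains this order within the factor $\log^3N$ without knowing $r$.
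\end{abstract}

\section{Introduction}

Shrinkage estimation of a normal mean matrix has been studied with two different aims. The first is to dominate the observed matrix in finite samples. This was done by Efron and Morris (1972) and Stein (1973) for a known covariance matrix, and by Bilodeau and Kariya (1989) and Konno (1991) for an unknown one. Ch\'etelat and Wells (2012), for a mean vector, and Tsukuma and Kubokawa (2015) allowed the sample covariance matrix to be singular. The second aim is to find the best amount of shrinkage in high dimension. For white noise, see Gavish and Donoho (2017) in the case of fixed rank, and Bun et al.\ (2016), Troiani et al.\ (2022) and Pourkamali and Macris (2024) in the case of growing rank. For an estimated noise covariance, Gavish, Leeb and Romanov (2022) derived the asymptotically optimal shrinkage in a model of fixed rank. Lin and Pan (2024) gave rates of convergence in the related problem of covariance estimation.

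Yuasa and Kubokawa (2019) pursued both aims within a family of ridge-type estimators. For a known covariance matrix, they gave conditions under which estimated weights preserve minimaxity, and they showed that these weights are asymptotically optimal in a Bayesian model. They left open the choice of the ridge parameter and the case of an unknown covariance matrix. This paper treats an unknown covariance matrix, and it compares one minimax estimator with all shrinkage rules at once, including all choices of the ridge parameter.

\medskip
Let the $p\times n$ matrix $X$ and the $p\times p$ matrix $S$ be independent, with
\begin{equation}
X\sim\mathcal N_{p\times n}(\Theta,\Sigma\otimes I_n),\qquad S\sim\mathcal W_p(m,\Sigma).
\end{equation}
Both $\Theta$ and the positive definite matrix $\Sigma$ are unknown. This is the canonical form of multivariate regression and analysis of variance. The loss is
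\begin{equation}
\Ls(\Thh)=\tr[(\Thh-\Theta)^\top\Sigma^{-1}(\Thh-\Theta)],
\end{equation}
and the risk is $R(\Thh)=E[\Ls(\Thh)]$. The estimator $X$ is minimax with constant risk $np$. Write $x^+=\max(x,0)$, $x^-=\max(-x,0)$ and
\[
N=n+m,\quad k=\min(n,p,m,N-p),\quad \mu=|n-p|,\quad \nu=|m-p|,\quad \Lambda=\nu+\sqrt N .
\]
Then $\mu+\nu+2k=N$. We assume $k\ge3$ throughout. This allows $p>m$, so $S$ may be singular.

Substituting $S$ for $\Sigma$ in the single shrinkage estimator of Yuasa and Kubokawa (2019), with shrinkage target zero, gives
\begin{equation}\label{ridge}
\Thh^{R}_{a,\alpha}=X-aS(XX^\top+\alpha S)^{-1}X .
\end{equation}
This estimator changes only the $k$ finite nonzero generalized singular values of $X$ relative to $S$. Let $\Ls^{or}$ be the smallest loss that can be reached by changing these values when $\Theta$, $\Sigma$ and the data are all known. We call $\Reg(\Thh)=R(\Thh)-E[\Ls^{or}]$ the {\it regret} of $\Thh$.

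\medskip
The first contribution is an estimator $\Thh^*$ which satisfies, for all $\Theta$ and $\Sigma$,
\begin{equation}\label{main}
R(\Thh^*)<np\qquad\text{and}\qquad \Reg(\Thh^*)\le C\,\frac{N^2\log^3N}{|m-p|+\sqrt N},
\end{equation}
where $C$ is an absolute constant. Nothing is assumed about the rank, norm or spectrum of $\Theta$, or about the condition number of $\Sigma$. We know of no published bound of this kind for an unknown covariance matrix.

The second contribution consists of lower bounds in the proportional regime, where $k$ is of order $N$ and $np$ is of order $N^2$. There the regret bound in (\ref{main}) is optimal up to the logarithmic factor among all data-driven rules for changing the generalized singular values. The optimal regret thus rises from about $N$ to about $N^{3/2}$ as $m$ approaches $p$. A similar transition affects arbitrary estimators. When $m=p$, the minimax risk over matrices of rank at most $r$ has order $\sqrt r\,N^{3/2}$, although it has order $rN$ for known $\Sigma$. We determine this order in the whole proportional regime, and $\Thh^*$ attains it within the factor $\log^3N$.

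\medskip
The construction rests on one observation. Given the generalized singular vectors, the generalized singular values, suitably transformed, follow an exponential family whose natural parameters essentially determine the oracle. These parameters are nearly monotone, so a simultaneous confidence band for them can be computed from one sample. The estimator moves away from $X$ only as far as the band requires.

Several tools are borrowed. The change of variables behind the band is the device of Johansson (1998) for eigenvalue distributions. Bands for monotone functions built from one-sided local averages appear in D\"umbgen (2003). The comparison of two exchanged eigenvalues is in the spirit of Sheena and Takemura (1992). Lemma \ref{lem:local} is a Wegner-type estimate; see Aizenman et al.\ (2017) for such estimates for additive Gaussian perturbations.

\medskip
Section \ref{sec:est} defines the oracle and the estimator. Section \ref{sec:main} states minimaxity and the oracle inequality. Section \ref{sec:low} gives the lower bounds and the results for low rank, and Section \ref{sec:rem} discusses what remains open. The longer proofs are in the Appendix.

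\section{Shrinkage of the Generalized Singular Values and the Proposed Estimator}
\label{sec:est}

\subsection{Equivariant estimators and the oracle}

The matrix $T=XX^\top+S$ is nonsingular almost surely. Simultaneous diagonalization gives
\begin{equation}\label{gsvd}
X=\sum_{i=1}^pc_ia_iv_i^\top,\qquad S=\sum_{i=1}^ps_i^2a_ia_i^\top,\qquad c_i,s_i\ge0,\quad c_i^2+s_i^2=1 .
\end{equation}
Here $A=(a_1,\ldots,a_p)$ satisfies $AA^\top=T$, and the vectors $v_i$ with $c_i>0$ are orthonormal eigenvectors of $X^\top T^{-1}X$ with eigenvalues $c_i^2$. Almost surely $(p-m)^+$ of the $c_i$ equal one and $(p-n)^+$ equal zero. The other $k$ are distinct and lie in $(0,1)$. We give them the labels $1,\ldots,k$, call them the {\it roots}, and write $\bc=(c_1,\ldots,c_k)$. Unless a range is shown, sums over $i$ run from $1$ to $k$. The squared generalized singular values are $f_i=c_i^2/s_i^2$, and $f_{(3)}$ is the third smallest of $f_1,\ldots,f_k$.

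For $\xi\in\mathbb R^k$, put
\begin{equation}\label{class}
\Thh(\xi)=X+\sum_i(\xi_i-c_i)a_iv_i^\top,\qquad \Ls^{or}=\min_{\xi\in\mathbb R^k}\Ls(\Thh(\xi)).
\end{equation}
The ridge-type estimator (\ref{ridge}) corresponds to $\xi_i=c_i\{1-a/(f_i+\alpha)\}$. An estimator is {\it affine equivariant} if $\Thh(BXO,BSB^\top)=B\Thh(X,S)O$ for all nonsingular $B$ and orthogonal $O$.

\begin{prp}\label{prp:eq}
If $m\ge p$, every affine equivariant estimator is almost surely of the form $\Thh(\xi)$ with $\xi$ a function of $\bc$. If $m<p$, the same holds for those equivariant estimators for which the columns of $\Thh-X$ lie in the range of $S$.
\end{prp}

\begin{proof}
By (\ref{gsvd}), we may transform $(X,S)$ into a rectangular diagonal matrix with entries $c_i$ and a diagonal matrix with entries $s_i^2$. This pair is unchanged when the signs of row $i$ and column $i$ are reversed together, or when the sign of a zero row or column of $X$ is reversed. Hence the estimate is diagonal. The range condition forces its entries to equal $c_i$ where $s_i=0$.
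\end{proof}

Let $w_i=a_i^\top\Sigma^{-1}a_i$ and $d_i=a_i^\top\Sigma^{-1}\Theta v_i$. Since the $v_i$ are orthonormal,
\begin{equation}\label{excess}
\Ls(\Thh(\xi))-\Ls^{or}=\sum_iw_i(\xi_i-d_i/w_i)^2 .
\end{equation}
Lemma \ref{lem:law} shows that $w_i$ is close to $N+c_id_i$. The oracle is therefore close to $\xi_i=d_i/(N+c_id_i)$, and the task is to estimate the unobserved variables $d_i$.

\subsection{A confidence band and the resulting estimator}

Let $\mathcal H$ be the family of hat functions $\varphi(x)=(1-|x-t|/\ell)^+$, where $\ell\in[N^{-3},1/2]$ is a power of two and $t\in[\ell,1-\ell]$ is a multiple of $\ell$. Define
\[
\tilde d_i=\frac{(\nu-1)c_i}{1-c_i^2}-\frac\mu{c_i}-\sum_{l\ne i}\frac{2c_i}{c_i^2-c_l^2},\qquad
M=\sum_i(\delta_{c_i}+\delta_{-c_i})+\mu\delta_0+\frac{\nu+1}2(\delta_1+\delta_{-1}),
\]
where $\delta_x$ is the unit mass at $x$. The measure $M$ has total mass $N+1$. For $\varphi\in\mathcal H$, put
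\[
n_\varphi=\sum_i\varphi(c_i),\qquad D_\varphi=\sum_i\{\varphi(c_i)\tilde d_i-\varphi'(c_i)\},\qquad
P_\varphi=\int\frac{\ell\,M(dx)}{\max(\ell,|x-t|)^2}.
\]
The ratio $D_\varphi/n_\varphi$ estimates a local average of the $d_i$, and $P_\varphi$ measures the local density of the roots. For $L\ge1$, let
\begin{equation}\label{band}
\dl_i=\max_{\operatorname{supp}\varphi\subset[0,c_i]}\frac{D_\varphi-6LP_\varphi}{n_\varphi},\qquad
\du_i=\min_{\operatorname{supp}\varphi\subset[c_i,1]}\frac{D_\varphi+6LP_\varphi}{n_\varphi}.
\end{equation}
Only $\varphi\in\mathcal H$ with $n_\varphi>0$ are used, and $\max\emptyset=-\infty$, $\min\emptyset=\infty$.

\begin{prp}\label{prp:band}
For all $\Theta$ and $\Sigma$, the event $\mathcal B=\{\dl_i\le d_i\le\du_i\text{ for all }i\le k\}$ has probability at least $1-N^5e^{-L}$.
\end{prp}

The value $d_i^0=Nc_i/s_i^2$ corresponds to no shrinkage, because $d_i^0/(N+c_id_i^0)=c_i$. We move it to the nearest point of the band, with some truncation. Call $i$ {\it active} if $\max(f_i,f_{(3)})\le N^3$, and set
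\begin{equation}\label{dhat}
\hat d_i=\begin{cases}\min\big[N^5,\ \max\{0,\ \dl_i,\ \min(d_i^0,\du_i)\}\big]&\text{if $i$ is active},\\ d_i^0&\text{otherwise},\end{cases}
\qquad \hat\xi_i=\frac{\hat d_i}{N+c_i\hat d_i}.
\end{equation}
Let $\Thh^B=\Thh(\hat\xi)$. An active index has $0<d_i^0\le N^5$. Consequently,
\begin{equation}\label{between}
\text{on $\mathcal B$, each $\hat d_i$ lies between $d_i^0$ and $d_i$.}
\end{equation}
This is why $\Thh^B$ can do harm only through the small event $\mathcal B^c$. That harm is offset by a ridge-type estimator.

\begin{prp}\label{prp:ridge}
Let $\Thh^R$ be the estimator (\ref{ridge}) with $a=1/(2N+2)$ and $\alpha=1+f_{(3)}$. Then
\[
R(\Thh^R)-np\le-\frac1{4(N+1)}E\Big[\frac1{1+f_{(3)}}\Big].
\]
\end{prp}

The proposed estimator is
\begin{equation}\label{star}
\Thh^*=(1-N^{-1})\Thh^B+N^{-1}\Thh^R\qquad\text{with}\quad L=C_0\log N,
\end{equation}
where $C_0$ is a sufficiently large absolute constant. It is affine equivariant and of the form (\ref{class}). Only $O(k\log N)$ hat functions contain a root in their support, so $\hat\xi$ can be computed from $\bc$ in $O(k^2\log N)$ operations.

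\section{Minimaxity and an Oracle Inequality}
\label{sec:main}

One choice of $C_0$, which does not depend on the dimensions or the parameters, gives both of the following theorems.

\begin{thm}\label{thm:min}
If $k\ge3$, then $R(\Thh^*)<np$ for all $\Theta$ and $\Sigma$. In particular, $\Thh^*$ is minimax.
\end{thm}

\begin{thm}\label{thm:or}
There is an absolute constant $C$ such that, if $k\ge3$,
\[
\sup_{\Theta,\Sigma}\Reg(\Thh^*)\le C\,\frac{N^2\log^3N}{|m-p|+\sqrt N}.
\]
\end{thm}

The theorems include the cases $n=p$, $m=p$ and $m<p$, in which the inverse matrices in estimators of Efron--Morris type are ill-conditioned or do not exist. To interpret the bound, we use the following condition for a fixed $\varepsilon>0$.

\smallskip
(A)\quad $\min(n,p,m,n+m-p)\ge\varepsilon(n+m)$.
\smallskip

\begin{cor}\label{cor:all}
Assume {\rm(A)}. Let $\Thh=\Thh(\xi)$, where $\xi$ is any function of the data and the parameters. Then, for all $\Theta$ and $\Sigma$,
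\[
\frac{R(\Thh^*)}{np}\le\frac{R(\Thh)}{np}+\frac{C\log^3N}{\varepsilon^2(|m-p|+\sqrt N)} .
\]
\end{cor}

This follows from $\Ls^{or}\le\Ls(\Thh)$ and $np\ge\varepsilon^2N^2$. It applies to the ridge-type estimator (\ref{ridge}) with $a$ and $\alpha$ chosen in hindsight. When $m\ge p$, it applies to every affine equivariant estimator by Proposition \ref{prp:eq}. Thus, under (A) with $m\ge p$, a single minimax estimator attains the lower envelope of all normalized equivariant risk functions as $N\to\infty$, uniformly over the parameter space.

\section{Lower Bounds Derived from a Bayesian Model}
\label{sec:low}

The next theorem shows that the dependence on $|m-p|$ in Theorem \ref{thm:or} is the right one. The rule $\xi$ need not be equivariant.

\begin{thm}\label{thm:lower}
Assume {\rm(A)}. There is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that every measurable rule $\xi=\xi(X,S)$ satisfies
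\[
\sup_{\Theta,\Sigma}\Reg(\Thh(\xi))\ge\frac1{C_\varepsilon}\cdot\frac{N^2}{|m-p|+\sqrt N}.
\]
\end{thm}

The prior in the proof has a strong signal of low rank, and the regression of the noise in the signal directions on the remaining noise is unknown. This regression must be estimated from $S$, which is difficult when $m$ is close to $p$. The same prior gives a bound for estimators of any form. For $1\le r\le\min(n,p)$, let
\[
\Lambda_r=\nu+\sqrt{rN},\qquad \psi_r=N(p-m)^++\frac{rN^2}{\Lambda_r}.
\]

\begin{thm}\label{thm:rank}
{\rm(i)} Every estimator $\Thh$ satisfies
\[
\sup_{\operatorname{rank}\Theta\le r,\ \Sigma}R(\Thh)\ge\frac n6\Big\{(p-m)^++\frac{rp}{\nu+\sqrt{rp}}\Big\}.
\]
{\rm(ii)} There are absolute constants $C_1$ and $C$ such that the rule $\xi_i=c_i1\{s_i<\Lambda_r/(C_1N)\}$ has risk at most $C\psi_r$ whenever $\operatorname{rank}\Theta\le r$.

Consequently, under {\rm(A)}, the minimax risk over $\{\operatorname{rank}\Theta\le r\}$ and all $\Sigma$ lies between $\psi_r/C_\varepsilon$ and $C\psi_r$.
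\end{thm}

For known $\Sigma$ the minimax risk has order $r(n+p)$; see, for example, Cand\`es and Plan (2011). Under (A), this order is retained when $m-p$ is positive and of order $N$. It becomes $\sqrt r\,N^{3/2}$ when $|m-p|\le\sqrt{rN}$, and $N(p-m)$ when $p-m\ge\sqrt{rN}$.

The rule in (ii) uses $r$, but $\Thh^*$ does not. Since $\Lambda_r\le\sqrt r\,\Lambda$, Theorems \ref{thm:or} and \ref{thm:rank}(ii) give the following.

\begin{cor}
For all $1\le r\le\min(n,p)$, all $\Sigma$ and all $\Theta$ of rank at most $r$,
\[
R(\Thh^*)\le C\psi_r\,(1+r^{-1/2}\log^3N).
\]
Under {\rm(A)}, $\Thh^*$ thus attains the minimax order within the factor $\log^3N$ for every $r$, and within a constant factor for $r\ge\log^6N$.
\end{cor}

\section{Concluding Remarks}
\label{sec:rem}

For an unknown covariance matrix, exact minimaxity and nearly optimal shrinkage can be achieved together in the proportional regime. The order of the regret there is governed by $|m-p|$, while $|n-p|$ plays no role.

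The results have several limits. The constant $C_0$ and the truncation levels were chosen for the proofs, and no claim is made about numerical performance in moderate dimensions. A factor $\log^3N$ separates Theorems \ref{thm:or} and \ref{thm:lower}. Theorem \ref{thm:or} holds without (A), but we do not claim that it is then sharp, and it is uninformative when $m$ is very large compared with $np$. The lower bound of Theorem \ref{thm:lower} concerns the oracle in hindsight, and the regret relative to the best equivariant risk may be smaller. Finally, for $m<p$ the Moore--Penrose estimators of Tsukuma and Kubokawa (2015) are in general not of the form (\ref{class}). Theorem \ref{thm:rank}(i) applies to them, but Corollary \ref{cor:all} does not.

\appendix
\section{Appendix}

The letter $C$ denotes positive absolute constants which may change from line to line. Exponents in bounds of the form $N^C$ do not depend on $C_0$. Since $N\ge6$, constant factors can be absorbed into $N^C$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. In the upper bounds, equivariance allows us to take $\Sigma=I$. Then $X=\Theta+Z$ and $S=YY^\top$, where $Z$ and $Y$ are independent standard normal matrices of sizes $p\times n$ and $p\times m$.

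\subsection{Conditional distribution of the roots}

On $(0,1)^k$, let
\[
q(\bc)=\prod_ic_i^{\mu}(1-c_i^2)^{(\nu-1)/2}\prod_{i<l}|c_i^2-c_l^2| .
\]
Take a uniformly distributed $p$-dimensional subspace of $\mathbb R^N$ and a fixed $n$-dimensional one. The cosines of their $k$ nontrivial principal angles, in random order, have density proportional to $q$. For $p\le\min(n,m)$, this is the distribution of the square roots of the eigenvalues of a multivariate beta matrix (Muirhead 1982, Theorem 3.3.4). The other cases reduce to this one, because the nontrivial angles are unchanged when the two subspaces are exchanged or both are replaced by their orthogonal complements.

\begin{lem}\label{lem:law}
The data can be realized as $X=\sum_{i=1}^pc_ia_iv_i^\top$ and $Y=\sum_{i=1}^ps_ia_iu_i^\top$, with orthonormal $u_i$ for $s_i>0$ and with the roots in random order, so that the following hold.

{\rm(1)} Given $A$ and all $v_i$ and $u_i$, the density of $\bc$ is proportional to $q(\bc)\exp(\sum_id_ic_i)$.

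{\rm(2)} Given all variables except $c_i$ and the sign of $v_i$, the variable $x=c_i\operatorname{sgn}(d_i)$ has density on $(-1,1)$ proportional to
\[
|x|^\mu(1-x^2)^{(\nu-1)/2}\prod_{l\ne i}|x^2-c_l^2|\,e^{|d_i|x}.
\]
If $d_i=0$, the sign is chosen by a fair coin.

{\rm(3)} The variable $\zeta_i=N+c_id_i-w_i$ satisfies $E[\zeta_i\mid\bc]=0$ and $E[\zeta_i^2/w_i]\le5$.
\end{lem}

\begin{proof}
First let $\Theta=0$. Take four independent objects: $\bc$ with density proportional to $q$, uniformly distributed orthonormal systems $(v_i)$ in $\mathbb R^n$ and $(u_i)$ in $\mathbb R^m$, and $A$ with density proportional to $|\det A|^{N-p}\exp(-\|A\|_F^2/2)$. The $p$ vectors $(c_iv_i^\top,s_iu_i^\top)$ are orthonormal and span a uniformly distributed subspace. The law of $A$ is invariant under right multiplication by orthogonal matrices, and $AA^\top\sim\mathcal W_p(N,I)$. By the polar decomposition, $(X,Y)$ is a standard normal matrix.

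For general $\Theta$, multiply this joint law by the likelihood ratio, which is proportional to $\exp\tr(\Theta^\top X)=\exp(\sum_{i=1}^pc_ia_i^\top\Theta v_i)$. This gives (1) and (2).

For (3), write $a_i=te$ with $|e|=1$ and $t\in\mathbb R$, and condition on the line through $a_i$ and on all other variables. The density $g$ of $t$ is proportional to $|t|^{N-1}\exp(-t^2/2+bt)$, where $bt=c_id_i$ and $t^2=w_i$. Hence $\zeta_i=t(\log g)'(t)+1$, which has mean zero. Integration by parts also gives $E[\{(\log g)'\}^2]=1+(N-1)E[t^{-2}]$. The variable $t^2$ is stochastically at least $\chi^2_N$, so $E[t^{-2}]\le1/(N-2)$. Therefore $E[\zeta_i^2/t^2]\le2+2N/(N-2)\le5$.
\end{proof}

By (\ref{excess}) and Lemma \ref{lem:law}(3), a bounded rule $\xi(\bc)$ satisfies
\begin{equation}\label{rd}
R(\Thh(\xi))-np=E\sum_i\Delta_i(d_i),\qquad \Delta_i(d)=(\xi_i-c_i)\{N(\xi_i+c_i)-d(2-c_i\xi_i-c_i^2)\}.
\end{equation}

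\subsection{Proof of Proposition \ref{prp:ridge}}

We first derive an unbiased risk estimate of the type used by Konno (1991). Put $\xi_i=c_i(1-\phi_i)$ and $b_i=Nc_i^2-c_is_i^2d_i$. Then $\Delta_i(d_i)=f_i(N-b_i)\phi_i^2-2b_i\phi_i$. Integrate by parts in Lemma \ref{lem:law}(1) with the vector field $(c_is_i^2\phi_i)_i$, whose product with $q$ vanishes at $c_i=0$ and $c_i=1$. Use $\mu+\nu+2k=N$ and
\[
c_is_i^2\frac\partial{\partial c_i}=2f_i\frac\partial{\partial f_i},\qquad \frac{c_i^2s_i^2}{c_i^2-c_l^2}=\frac{f_i}{f_i-f_l}-c_i^2 .
\]
The result is $E\sum_ib_i\phi_i=E[\mathcal A(\phi)]$, where
\[
\mathcal A(\phi)=\sum_i\Big\{(\mu+1)\phi_i+2f_i\frac{\partial\phi_i}{\partial f_i}\Big\}+2\sum_{i<l}\frac{f_i\phi_i-f_l\phi_l}{f_i-f_l}.
\]
The functions used below are locally Lipschitz and make all terms of $\mathcal A$ bounded. Hence
\[
R(\Thh(\xi))-np=E\Big[N\sum_if_i\phi_i^2-\mathcal A(f\phi^2)-2\mathcal A(\phi)\Big].
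\]

Let $\phi_i=at_i$ with $t_i=1/(f_i+\alpha)$. The derivative $\partial\alpha/\partial f_i$ is one for the third smallest root and zero for the others. Thus
\[
\mathcal A(t)=(\mu-1)\sum_it_i+\alpha\Big(\sum_it_i\Big)^2+\alpha\sum_it_i^2-\frac{2f_{(3)}}{(f_{(3)}+\alpha)^2}\ge\frac12\sum_it_i .
\]
Indeed, the three smallest roots have $t_i\ge1/(f_{(3)}+\alpha)\ge1/(2\alpha)$, so $\alpha\sum_it_i\ge3/2$ and the last two terms have a nonnegative sum. Next, $(f_it_i)^2$ is ordered in the same way as $f_i$, and $f_it_i(1+\partial\alpha/\partial f_i)\le1$. This gives $\mathcal A(ft^2)\ge-\sum_if_it_i^2$. Since $f_it_i\le1$, the risk difference is at most $\{a^2(N+1)-a\}E\sum_it_i$. Finally, $\sum_it_i\ge1/(1+f_{(3)})$. \hfill$\Box$

\subsection{Proof of Proposition \ref{prp:band}}

Fix $\varphi\in\mathcal H$ and write $\varphi_i=\varphi(c_i)$. For $|\lambda|\le\ell/2$, the map $x\mapsto x+\lambda\varphi(x)$ is an increasing bi-Lipschitz bijection of $(0,1)$. Applying it to every root in Lemma \ref{lem:law}(1) gives
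\[
E\exp\Big\{\lambda\sum_id_i\varphi_i+\sum_\gamma\kappa_\gamma\log(1+\lambda\gamma)\Big\}=1 .
\]
Here $\gamma$ runs over the following quantities, with weights $\kappa_\gamma$:
\begin{gather*}
\varphi'(c_i),\quad\frac{\varphi_i-\varphi_l}{c_i-c_l},\quad\frac{\varphi_i+\varphi_l}{c_i+c_l}\quad(i<l),\qquad\text{with weight }1;\\
\frac{\varphi_i}{c_i},\quad\text{with weight }\mu;\qquad\quad
\frac{-\varphi_i}{1-c_i},\quad\frac{\varphi_i}{1+c_i},\quad\text{with weight }\frac{\nu-1}2 .
\end{gather*}
All of them satisfy $|\gamma|\le1/\ell$, and $\sum_\gamma\kappa_\gamma\gamma=-D_\varphi$.

For $c_i$ in the support of $\varphi$ and any real $x$, we have $|\varphi_i-\varphi(x)|/|c_i-x|\le1/\max(\ell,|x-t|)$. The support contains at most $\ell P_\varphi$ roots. Using $(\varphi_i+\varphi_l)^2\le2\varphi_i^2+2\varphi_l^2$, we obtain $\sum_\gamma|\kappa_\gamma|\gamma^2\le2P_\varphi^2$. Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$,
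\[
E\exp\Big\{\lambda\Big(\sum_id_i\varphi_i-D_\varphi\Big)-2\lambda^2P_\varphi^2\Big\}\le1 .
\]
Apply Markov's inequality at level $e^L$ for all $\varphi\in\mathcal H$ and all $\lambda=\pm\ell2^{-j}$ with $2\le2^j<4N+4$. There are at most $4N^4$ such pairs. If $n_\varphi>0$, then $1\le\ell P_\varphi\le N+1$, so one of these values has $1/(4P_\varphi)<|\lambda|\le1/(2P_\varphi)$. Outside an event of probability $4N^4e^{-L}$, therefore,
\begin{equation}\label{avg}
\Big|\sum_id_i\varphi_i-D_\varphi\Big|\le5LP_\varphi\qquad\text{whenever }n_\varphi>0 .
\end{equation}

Exchanging $c_i$ and $c_l$ in Lemma \ref{lem:law}(1) gives $E\exp\{-(d_i-d_l)(c_i-c_l)\}=1$. Outside a further event of probability $N^2e^{-L}$, we thus have $d_i\le d_l+L/(c_l-c_i)$ whenever $c_l>c_i$. If $\varphi$ is supported in $[c_i,1]$, then $\varphi_l\le(c_l-c_i)/\ell$ for $c_l>c_i$. Hence
\[
n_\varphi d_i\le\sum_ld_l\varphi_l+LP_\varphi\le D_\varphi+6LP_\varphi
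\]
by (\ref{avg}). This proves $d_i\le\du_i$, and the proof of $d_i\ge\dl_i$ is symmetric. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:min}}

Use (\ref{rd}) with $\xi=\hat\xi$. A direct calculation gives
\[
\Delta_i(d_i)=-(N+c_i\hat d_i)(\hat\xi_i-c_i)^2-(\hat\xi_i-c_i)(d_i-\hat d_i)(2-c_i\hat\xi_i-c_i^2).
\]
We have $c_i\hat\xi_i<1$, and $\hat\xi_i-c_i$ has the sign of $\hat d_i-d_i^0$. By (\ref{between}), $\Delta_i(d_i)\le0$ on $\mathcal B$.

To treat $\mathcal B^c$, let $\Gamma=1+\|Z\|_F^2+\|Y\|_F^2$, so that $E[\Gamma^4]\le N^C$. Only active indices contribute to (\ref{rd}), and they satisfy
\begin{equation}\label{crude}
0\le\hat\xi_i\le N^4,\qquad w_i=(1+f_i)|Yu_i|^2\le N^C\Gamma,\qquad |d_i|=|c_iw_i-a_i^\top Zv_i|\le N^C\Gamma .
\end{equation}
Let $\tau$ and $\tau_X$ be the third smallest of the $\min(n,p)$ singular values of $\Theta$ and of $X$. Then $|\tau-\tau_X|\le\|Z\|$. The $v_i$ lie in the row space of $X$, and $|Xv_i|^2=f_i|Yu_i|^2$. The min-max principle therefore gives $\tau_X^2\le3f_{(3)}\|Y\|^2$. If some index is active, it follows that $1+\tau^2\le N^C\Gamma$. By Proposition \ref{prp:band} and the Cauchy--Schwarz inequality,
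\begin{equation}\label{harm}
R(\Thh^B)-np\le\frac{N^C}{1+\tau^2}E[\Gamma^21_{\mathcal B^c}]\le\frac{N^Ce^{-L/2}}{1+\tau^2}.
\end{equation}

We next bound the gain of $\Thh^R$ in terms of $\tau$. Put $j=(p-n)^++3$, so that $j\le m$. The number $1/(1+f_{(3)})$ is the $j$-th largest eigenvalue of $T^{-1}S$. Let the columns of $U$ be orthonormal eigenvectors of $XX^\top$ for its $j$ smallest eigenvalues, and let $\sigma$ be the least singular value of $U^\top Y$. The min-max principle gives
\[
\frac1{1+f_{(3)}}\ge\frac{\sigma^2}{\sigma^2+\tau_X^2}.
\]
Given $X$, the matrix $U^\top Y$ is standard normal. The distance of each of its rows from the span of the others is stochastically at least $|\mathcal N(0,1)|$, and $\sigma$ is at least $j^{-1/2}$ times the least of these distances. Hence $P(\sigma<N^{-3})\le1/4$. Also $P(\|Z\|>2N)\le1/4$. Proposition \ref{prp:ridge} now yields
\begin{equation}\label{gain}
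R(\Thh^R)-np\le-\frac{N^{-C}}{1+\tau^2}.
\end{equation}
The loss is convex, so (\ref{star}), (\ref{harm}) and (\ref{gain}) give $R(\Thh^*)<np$ once $C_0$ is large enough. \hfill$\Box$

\subsection{The local density of the roots}

Put $h_i=N+|d_i|$, $\rho_i=\sqrt{Nh_i}/s_i$ and $j_i=\#\{l\le k:c_l\ge c_i\}$. The next lemma requires only $k\ge1$ and $N\ge6$.

\begin{lem}\label{lem:local}
Let $L\ge1$. With probability at least $1-N^2e^{-L}-Ne^{-N}$, the following hold for all $i\le k$.

{\rm(1)} $M([c_i-x,c_i+x])\le C(\rho_ix+L)$ for all $x>0$.

{\rm(2)} $\nu+j_i\le C(s_i\sqrt{Nh_i}+L)$.

{\rm(3)} $s_i^2h_i\le CN$, $d_i\ge-CN$ and $c_id_i\ge-L$.
\end{lem}

\begin{proof}
Fix $i$ and condition as in Lemma \ref{lem:law}(2). Write $d=|d_i|$, $h=h_i$ and $y_0=\sqrt{N/h}\le1$. The angle $\vartheta=\arccos\{c_i\operatorname{sgn}(d_i)\}$ has density on $(0,\pi)$ proportional to $|G(\vartheta)|$, where
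\[
G(z)=\cos^\mu z\,\sin^\nu z\prod_{l\ne i}(\cos^2z-c_l^2)\,e^{d\cos z}=G_0\,e^{d\cos z}\prod_{l=1}^{2N-4}\sin\frac{z-z_l}2 .
\]
Here $G_0$ is a constant, and the zeros $z_l\in(-\pi,\pi]$ are real. Put
\[
I(y)=\int_{-\pi}^\pi|G(\theta+\mathrm iy)|\,d\theta=2\int_0^\pi|G(\theta+\mathrm iy)|\,d\theta,\qquad J=|G_0|\,e^d\prod_l(|z_l|+y_0).
\]

We first compare $I(y_0)$ with $I(0)$, allowing a factor $C^N$. Let $0\le y\le y_0$, $|\theta|\le\pi$ and $t=|\theta|/y_0$. At $z=\theta+\mathrm iy$, each sine factor has modulus at most $(|z_l|+y_0)(1+t)$. From $\cosh y-1\le y^2$ and $1-\cos\theta\ge\theta^2/5$ we get $d\cos\theta\cosh y\le d+3N-Nt^2/5$. Hence
\begin{equation}\label{Gup}
|G(\theta+\mathrm iy)|\le JC^Ne^{-Nt^2/10}.
\end{equation}
On $[0,y_0]$ we have $d\cos\theta\ge d-N/2$ and $|\sin\{(\theta-z_l)/2\}|\ge|\theta-z_l|/5$. The average of $\log|\theta-z_l|$ over this interval is at least $\log(|z_l|+y_0)-C$. Jensen's inequality gives $I(0)\ge C^{-N}y_0J$. Together with (\ref{Gup}), this shows that
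\begin{equation}\label{two}
I(y_0)\le C^NI(0)\qquad\text{and}\qquad P(\vartheta>Ky_0)\le e^{-N}
\end{equation}
for an absolute constant $K$.

On $\{\vartheta\le Ky_0\}$ we have $s_i^2h\le K^2N$. If moreover $d_i<0$, then $\vartheta>\pi/2$, so $h\le K^2N$. Comparing the density in Lemma \ref{lem:law}(2) at $x$ and $-x$ gives $P(c_id_i<-L)\le e^{-L}$. This proves (3).

The function $G$ is entire and $2\pi$-periodic. By the convexity theorem of Hardy (1915) for mean values of analytic functions in an annulus, $\log I(y)$ is convex. Thus (\ref{two}) implies
\[
I(y)\le\exp(CNy/y_0)\,I(0)\qquad(0\le y\le y_0).
\]
Let $Q(y)$ be the number of zeros $z_l\in[0,\pi]$ with $|z_l-\vartheta|\le y$. Since $|\sin(a+\mathrm ib)|^2=\sin^2a+\sinh^2b$, no sine factor decreases in modulus when $\vartheta$ is replaced by $\vartheta+\mathrm iy$. Those counted by $Q(y)$ increase by a factor of at least $\sqrt2$. Therefore $|G(\vartheta+\mathrm iy)|\ge2^{Q(y)/2}e^{-hy^2}|G(\vartheta)|$, and
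\[
E[2^{Q(y)/2}]\le e^{hy^2}I(y)/I(0)\le\exp(C\sqrt{Nh}\,y).
\]
Apply Markov's inequality at $y=2^{-j}y_0$ for $0\le j\le\lceil\log_2N\rceil$. Since $Q$ is nondecreasing and at most $2N$, we obtain $Q(y)\le C(\sqrt{Nh}\,y+L)$ for all $y>0$. The exceptional events, taken over all $i$, have at most the stated probability.

The zeros in $[0,\pi]$ are $\arccos(\pm c_l)$ for $l\ne i$, the point $\pi/2$ with multiplicity $\mu$, and the points $0$ and $\pi$ with multiplicity $\nu$. They are symmetric about $\pi/2$, so the bound on $Q$ also holds with $\vartheta$ replaced by $\arccos c_i$. Now (1) follows from $|\arccos x-\arccos c_i|\le\pi|x-c_i|/s_i$ on $[-1,1]$. Taking $y=\arccos c_i\le\pi s_i/2$ gives (2).
\end{proof}

\subsection{Proof of Theorem \ref{thm:or}}

By Theorem \ref{thm:min}, $\Reg(\Thh^*)\le N^2$, so we may assume that $N$ exceeds a large absolute constant. By convexity, $\Reg(\Thh^*)\le\Reg(\Thh^B)+N$. Since $\Lambda\le2N$, it suffices to treat $\Thh^B$.

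Let $\mathcal E$ be the intersection of $\mathcal B$ with the event in Lemma \ref{lem:local}. By (\ref{crude}), $\Ls(\Thh^B)\le N^C\Gamma$. Thus $\mathcal E^c$ contributes at most $C$ to the regret when $C_0$ is large. From now on we work on $\mathcal E$ and relabel the roots so that $c_1<\cdots<c_k$.

\medskip
{\it Step 1: reduction to the errors in $\hat d_i$.} Put $\kappa_i=N+c_id_i$. Lemma \ref{lem:local}(3) gives $\kappa_i\ge h_i/C$. Indeed, $h_i\le\kappa_i+s_i^2h_i\le C\kappa_i$ if $d_i\ge0$, while $h_i\le CN$ and $\kappa_i\ge N-L$ if $d_i<0$. Let
\[
e_i=\kappa_i\hat\xi_i-d_i=\frac{N(\hat d_i-d_i)}{N+c_i\hat d_i}.
\]
By (\ref{between}), $\hat\xi_i$ lies between $c_i$ and $d_i/\kappa_i$. Hence
\begin{equation}\label{ebd}
|\hat\xi_i|\le C,\qquad|e_i|\le|Nc_i-s_i^2d_i|\le CN .
\end{equation}
We have $w_i\hat\xi_i-d_i=e_i-\zeta_i\hat\xi_i$. Also $1/w_i\le2/\kappa_i+4\zeta_i^2/(w_i\kappa_i^2)$, because either $w_i\ge\kappa_i/2$ or $\zeta_i\ge\kappa_i/2$. Therefore
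\[
w_i(\hat\xi_i-d_i/w_i)^2\le Ce_i^2/h_i+C\zeta_i^2/w_i .
\]
By (\ref{excess}) and Lemma \ref{lem:law}(3), it remains to prove that
\begin{equation}\label{goal}
\sum_ie_i^2/h_i\le CN^2L^3/\Lambda .
\end{equation}

{\it Step 2: indices of small total cost.} By (\ref{ebd}), the indices with $j_i\le N/\Lambda$ contribute at most $CN^2/\Lambda$, and those with $h_i>N^2$ contribute at most $CN$. Each remaining index has $\nu+j_i\ge\nu+N/\Lambda\ge\Lambda/2$, so Lemma \ref{lem:local}(2) gives $s_i\sqrt{Nh_i}\ge\Lambda/C$. Hence
\begin{equation}\label{rho}
\rho_i\le CNh_i/\Lambda,\qquad f_i\le CN^2\le N^3 .
\end{equation}
If $f_{(3)}>N^3$, at most two indices remain, and they contribute at most $CN$. Otherwise all remaining indices are active, and the cap $N^5$ in (\ref{dhat}) does not affect them.

We also need a bound on the negative parts of the $d_i$. We have $d_i^-\le\min(CN,L/c_i)$. If $d_i<0$ and $c_i<1/2$, then $\rho_i\le CN$, and Lemma \ref{lem:local}(1) gives $i\le C(Nc_i+L)$. In all cases $d_i^-\le CN\min(1,L/i)$, so
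\begin{equation}\label{neg}
\sum_i(d_i^-)^2\le CN^2L .
\end{equation}

{\it Step 3: the width of the band.} For $H=2^jN\le N^2$ with $j\ge0$, let $\mathcal I_H=\{i_1<i_2<\cdots\}$ be the set of remaining indices with $H\le N+d_i^+<2H$. On this set $H\le h_i\le CH$. By (\ref{rho}), also $\rho_i\le C\rho$, where $\rho=NH/\Lambda$. We claim that, for a sufficiently large constant $C_2$,
\begin{equation}\label{width}
\du_{i_\iota}-\dl_{i_{\iota+b}}\le CL^2\rho/b\qquad\text{whenever } b\ge C_2L\text{ and }\iota+b\le|\mathcal I_H| .
\end{equation}

Let $\ell_0$ be the power of two in $[L/\rho,2L/\rho)$. It is at least $N^{-3}$. Consider the interval $[c_{i_\iota},c_{i_{\iota+b}}]$. By Lemma \ref{lem:local}(1), at most $CL$ roots lie within $2\ell_0$ of its endpoints. At least $b/2$ roots of $\mathcal I_H$ in the interval are therefore at a distance $x\ge2\ell_0$ from the nearer endpoint.

For such a root, take the power of two $\ell\in(x/4,x/2]$ and the multiple $t$ of $\ell$ nearest to the root. The corresponding hat function is supported in the interval, has $\ell\ge\ell_0$, and is at least $1/2$ at the root. Its center is within $5\ell$ of an endpoint, so at most $C\log N$ hat functions arise in this way. One of them has $n_\varphi\ge b/(CL)$. Its support contains a root of $\mathcal I_H$. Applying Lemma \ref{lem:local}(1) at this root to intervals of radii $2\ell,4\ell,\ldots$ gives $P_\varphi\le C(\rho+L/\ell)\le C\rho$. This $\varphi$ is allowed in the definitions of both $\du_{i_\iota}$ and $\dl_{i_{\iota+b}}$, so their difference is at most $12LP_\varphi/n_\varphi$. This proves (\ref{width}).

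\medskip
{\it Step 4: summation.} Let $\omega_i=\du_i^{\,+}-\dl_i^+$. The sequence $\dl_{i_\iota}^+$ is nondecreasing and lies in $[0,2H]$. Hence
\[
\sum_\iota\big(\dl_{i_{\iota+b}}^+-\dl_{i_\iota}^+\big)\le2bH .
\]
Let $B=C_3L^2N/\Lambda$ with $C_3$ large. For $0<\lambda\le1$, take $b=\lceil B/\lambda\rceil$. By (\ref{width}), $\omega_{i_\iota}\le\dl_{i_{\iota+b}}^+-\dl_{i_\iota}^++\lambda H$, except for the last $b$ indices. It follows that
\[
\#\{i\in\mathcal I_H:\omega_i>2\lambda H\}\le b+2b/\lambda\le6B/\lambda^2 .
\]
Integrating over $\lambda$ and using $|\mathcal I_H|\le N$ gives
\begin{equation}\label{sumw}
\sum_{i\in\mathcal I_H}\min(1,\omega_i/H)^2\le CB\log N .
\end{equation}

Both $\hat d_i$ and $d_i^+$ lie in $[\dl_i^+,\du_i^{\,+}]$, so $|\hat d_i-d_i|\le\omega_i+d_i^-$. If $\omega_i\le H/2$, then $N+\dl_i^+\ge H/2$. Since $(1-c_i)\dl_i^+\le s_i^2h_i\le CN$, this implies $N+c_i\hat d_i\ge H/C$. If $\omega_i>H/2$, we use (\ref{ebd}). In both cases
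\[
|e_i|\le CN\{\min(1,\omega_i/H)+d_i^-/H\}.
\]
By (\ref{neg}) and (\ref{sumw}), the remaining indices contribute to (\ref{goal}) at most
\[
C\sum_H\frac{N^2}HB\log N+CNL\le\frac{CN^2L^3}\Lambda .
\]
This completes the proof. \hfill$\Box$

\subsection{The Bayesian model and proof of Theorem \ref{thm:lower}}
\label{sec:prior}

Subscripts $1$ and $2$ on matrices now denote the first $r$ and the last $p-r$ rows, and $a_i$ is split into $a_{i1}$ and $a_{i2}$ in the same way. Put $S_2=Y_2Y_2^\top$ and $T_2=X_2X_2^\top+S_2$. Consider the prior
\[
\Theta_2=0,\qquad\Sigma=BB^\top,\qquad B=\begin{pmatrix}I_r&\beta\\0&I_{p-r}\end{pmatrix},
\]
where the entries of $\Theta_1$ and $\beta$ are independent $\mathcal N(0,\omega)$ variables and $\omega\ge1$. In a lower bound we may assume that $Y$ itself is observed. The data are $X_2$, $Y_2$ and
\[
X_1=\Theta_1+\beta X_2+Z_1,\qquad Y_1=\beta Y_2+W,
\]
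where $X_2,Y_2,Z_1,W$ are independent standard normal matrices. Put $\varrho=\omega/(1+\omega)$. Given the data, the rows of $\beta$ are independent and normal with covariance $\Omega^{-1}$, where
\[
\Omega=S_2+X_2X_2^\top/(1+\omega)+I/\omega .
\]
Given the data and $\beta$, the matrix $\Theta_1$ has mean $\varrho(X_1-\beta X_2)$ and independent normal entries of variance $\varrho$.

Let $g_i=Wu_i$, $\lambda_i=s_i^2|a_{i2}|^2$ and $\pi_i=|g_i|^2/(|g_i|^2+\lambda_i)$. The two blocks of $B^{-1}a_i$ are $g_i/s_i$ and $a_{i2}$. Given the data and $\beta$, the ratio $d_i/w_i$ thus has mean $\varrho c_i\pi_i$ and variance $\varrho\pi_i/w_i$. By (\ref{excess}),
\begin{equation}\label{bayes}
\sup_{\Theta,\Sigma}\Reg(\Thh(\xi))\ge E\sum_i\{w_i(\xi_i-\varrho c_i\pi_i)^2+\varrho\pi_i\}.
\end{equation}
For $r=p$ we have $\pi_i=1$, so the right-hand side is at least $k/2$. This proves the theorem when $\Lambda\ge\varepsilon'N$, for any fixed $\varepsilon'>0$.

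Now let $\Lambda<\varepsilon'N$, with $\varepsilon'$ small in terms of $\varepsilon$. This forces $N>\varepsilon'^{-2}$. Take $r=\lceil\Lambda^2/N\rceil$, so that $\Lambda^2/N\le r\le2\Lambda^2/N\le\Lambda/16$. In the rest of this proof, constants and the relation $\asymp$ may depend on $\varepsilon$, but not on $\varepsilon'$.

\medskip
{\it Step 1: location of the roots.} We use two known facts about standard normal matrices. For a matrix of size $q\times N$ with $q\le N$, all singular values lie within $\sqrt q+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001). For a matrix of size $q\times q$ and $j\le q/2$, the $j$-th smallest singular value lies in $[j/(C\sqrt q),Cj/\sqrt q]$ with probability at least $1-Ce^{-j^2/C}$ (Szarek 1991).

Arrange all $p$ values $s_i$ in increasing order, and let $\mathcal I$ be the set of indices with positions in $[5\Lambda,7\Lambda]$. Then $\Lambda\le|\mathcal I|\le3\Lambda$. By the min-max principle, the $j$-th smallest eigenvalue of $T_2^{-1}S_2$ lies between the $j$-th and the $(j+r)$-th smallest $s_i^2$. By the first fact and (A), the eigenvalues of $T_2$ lie in $[\varepsilon^2N/16,9N]$ with high probability. We can make $Y_2$ square by adding or deleting at most $\nu+r\le2\Lambda$ columns, which changes $S_2$ by a matrix of at most this rank. The second fact, used at $j=\lfloor2\Lambda\rfloor$ and $j=\lceil9\Lambda\rceil$, now gives $s_i\asymp\Lambda/N$ for all $i\in\mathcal I$ with high probability. In particular, these $c_i$ are roots and are at least $1/2$.

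Given the data, $g_i$ is normal with covariance $\gamma_iI_r$, where $\gamma_i=u_i^\top Y_2^\top\Omega^{-1}Y_2u_i$. As $\omega\to\infty$, the matrix $Y_2^\top\Omega^{-1}Y_2$ tends to the projection $\Pi$ on the row space of $Y_2$. Fix $\omega$ so large that $Y_2^\top\Omega^{-1}Y_2\ge\Pi/2$ with probability at least $0.99$. Let $\mathcal G$ be the event, determined by the data, on which this inequality and the above bounds on $T_2$ and $s_i$ hold. Then $P(\mathcal G)\ge0.9$.

The $u_i$ lie in the row space of $Y$, so $\sum_i(1-|\Pi u_i|^2)\le r$. The matrix $T_2^{-1/2}A_2$ has $p-r$ orthonormal rows, so at most $2r$ of its $p$ columns have squared length below $1/2$. On $\mathcal G$, all but at most $4r\le\Lambda/4$ indices of $\mathcal I$ therefore satisfy $\gamma_i\ge1/4$ and $\varepsilon^2N/32\le|a_{i2}|^2\le9N$. Call these indices {\it regular}. They have $\lambda_i\asymp r$ and $w_i\ge N/C$.

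\medskip
{\it Step 2: the size of $g_i$.} Let $U$ have the columns $u_i$, $i\in\mathcal I$, and let $V=Y_2^\top Y_2+rI$. The columns of $Y_2U$ are $s_ia_{i2}$. On $\mathcal G$ we thus have $\|Y_2U\|^2\le\|T_2\|\max_{\mathcal I}s_i^2\le Cr$. Hence $U^\top VU\le CrI$, or equivalently $UU^\top\le CrV^{-1}$. Since $W$ is independent of $Y_2$,
\[
E\Big[1_{\mathcal G}\sum_{i\in\mathcal I}|g_i|^2\Big]\le Cr\,E\tr(WV^{-1}W^\top)=Cr\,E\tr(rV^{-1}).
\]
Add at most $5\Lambda$ standard normal rows to $Y_2$ so that it has $m+\lceil\Lambda\rceil+1$ rows. Each row changes $\tr(rV^{-1})$ by at most one. The formula for the mean of an inverse Wishart matrix then gives $E\tr(rV^{-1})\le5\Lambda+rm/\Lambda\le7\Lambda$. By Markov's inequality, there is a constant $K$ such that, with probability at least $0.8$, the event $\mathcal G$ occurs and at most $\Lambda/4$ indices of $\mathcal I$ have $|g_i|^2>Kr$.

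\medskip
{\it Step 3: $|g_i|^2$ cannot be predicted.} For a regular index and $0<\delta<1$, the set
\[
\mathcal J_i=\{x\in[0,Kr]:|\xi_i-\varrho c_ix/(x+\lambda_i)|\le\delta/\sqrt r\}
\]
is an interval determined by the data, of length at most $C\delta\sqrt r$. Given the data, $|g_i|^2/\gamma_i$ is distributed as $(z+b)^2+\chi^2_{r-1}$, where $b$ is a constant and $z$ is standard normal and independent of the second term. For $r\ge3$, the density of $\chi^2_{r-1}$ is at most $C/\sqrt r$. For $r\le2$, we use that $(z+b)^2$ falls in an interval of length $x$ with probability at most $C\sqrt x$. In both cases the conditional probability of $|g_i|^2\in\mathcal J_i$ is at most $C\sqrt\delta$.

Choose the constant $\delta$ so small that, with probability at least $0.9$, this happens for at most $\Lambda/4$ regular indices. With probability at least $0.7$, there are then at least $\Lambda/4$ regular indices with $|g_i|^2\in[0,Kr]\setminus\mathcal J_i$. Each contributes at least $N\delta^2/(Cr)$ to (\ref{bayes}). The maximal regret is thus at least $N\Lambda/(Cr)\ge N^2/(C\Lambda)$. \hfill$\Box$

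\subsection{Proof of Theorem \ref{thm:rank}}

(i) Use the prior of Section \ref{sec:prior}, under which $\operatorname{rank}\Theta\le r$. The loss is $\|\Thh_2\|_F^2+\|\Thh_1-\Theta_1-\beta\Thh_2\|_F^2$. Put $G=\varrho X_2-\Thh_2$, and integrate first over $\Theta_1$ and then over $\beta$. The posterior expected loss is at least
\[
\varrho rn+\|\varrho X_2-G\|_F^2+r\tr(G^\top\Omega^{-1}G)\ge\varrho rn+\varrho^2r\tr\{X_2^\top(\Omega+rI)^{-1}X_2\}.
\]
Let $\omega\to\infty$. By Fatou's lemma, the maximal risk is at least $ny$, where $y=r+x$ and $x=rE\tr(S_2+rI)^{-1}$. If $r=p$, then $y=p$ and the assertion follows.

Let $r<p$. Denote the first row of $Y_2$ by $z^\top$ and the matrix of the other rows by $Y_-$. The first diagonal entry of $(S_2+rI)^{-1}$ is the reciprocal of $r+rz^\top(Y_-^\top Y_-+rI)^{-1}z$. The mean of this quantity is
\[
r+m-(p-r-1)+rE\tr(Y_-Y_-^\top+rI)^{-1}\le x+m-p+2r+1,
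\]
where we used interlacing. The right-hand side is therefore positive, so $3y\ge p-m$. Jensen's inequality gives $x(x+m-p+2r+1)\ge r(p-r)$. Hence $y(3y+\nu)\ge rp$, and so $3y\ge rp/(\nu+\sqrt{rp})$. Averaging the two bounds proves (i).

\medskip
(ii) By equivariance, take $\Sigma=I$ and $\Theta_2=0$. Put $s_*=\Lambda_r/(C_1N)$ and $Q=\#\{i\le p:s_i<s_*\}$. The error of the estimator in direction $v_i$ is $Zv_i$ if $s_i<s_*$. In the other directions $v_i$ it is $-\Theta v_i$, and $\Theta_1v_i=c_ia_{i1}-Z_1v_i$. On the kernel of $X$ it is $-\Theta v$, and $\Theta_1v=-Z_1v$. Since $a_{i1}=Y_1u_i/s_i$ and $Y^\top T^{-1}Y=\sum_{i=1}^ps_i^2u_iu_i^\top$, the loss is at most
\begin{equation}\label{thr}
Q\|Z\|^2+2\|Z_1\|_F^2+4\tr\{Y_1(Y^\top T^{-1}Y+s_*^2I)^{-1}Y_1^\top\}.
\end{equation}
The matrix $Y^\top T^{-1}Y$ is a diagonal block of the projection on the row space of $(X,Y)$. It therefore dominates $F=Y_2^\top T_2^{-1}Y_2$, which is independent of $Y_1$. The mean of the last term of (\ref{thr}) is thus at most $4rE\tr(F+s_*^2I)^{-1}$.

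Let $\sigma_1^2\le\sigma_2^2\le\cdots$ be the positive eigenvalues of $F$. Apply Lemma \ref{lem:local}(2) with $L=12\log N$ to $(X_2,Y_2)$, which has mean zero. With probability at least $1-CN^{-10}$,
\[
\nu-r+j\le C(N\sigma_j+\log N)\qquad\text{for all }j .
\]
For $\sigma_j=1$ this is trivial. Put $J=r+rN/\Lambda_r$, and note that $\nu-r+J\ge\Lambda_r/2\ge\sqrt N/2$. For large $N$ and a suitable $C_1$, it follows that $\sigma_j\ge(\Lambda_r+j-J)/(C_1N)$ for $j>J$. Interlacing then gives $Q\le(p-m)^++r+J$. Since $F$ has at most $\nu+r$ zero eigenvalues and $\nu+r+J\le3\Lambda_r$,
\[
\tr(F+s_*^2I)^{-1}\le\frac{\nu+r+J}{s_*^2}+\sum_{j>J}\frac{C_1^2N^2}{(\Lambda_r+j-J)^2}\le\frac{CN^2}{\Lambda_r}.
\]
On the exceptional event, and for bounded $N$, use $Q\le p$ and $\tr(F+s_*^2I)^{-1}\le m/s_*^2\le CN^2$. Finally, $E\|Z\|^4\le CN^2$, $E\|Z_1\|_F^2=rn$ and $\Lambda_r\le2N$. Taking expectations in (\ref{thr}) gives the bound $C\psi_r$. \hfill$\Box$

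\end{document}
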